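\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\jj}{\mathrm{j}}
\allowdisplaybreaks

\begin{document}
\title{Random Link Failures Enable Size-Independent Tracking of an
Indistinguishable Uncertain Leader on Bounded-Degree Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers followers that must track a leader with unknown
amplitudes, frequencies and phases. Each follower measures one weighted sum
of relative output estimates, corrupted by a disturbance of unknown size
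$\delta$, and cannot tell the leader from its other neighbors. On a finite
network with constant weights, every observer that is exact without
disturbances has, for small $\delta$, a worst-case error of at least $\delta$
times the mean hitting time of the leader. We show that independent random
link failures, however rare, remove this barrier. On every connected
undirected network with normalized weights bounded below, a nonlinear
observer with growing memory almost surely has asymptotic error at most
$C\delta$ times the distance to the leader. The constant $C$ depends only on
the weight bound, and this order is optimal among exact observers. The leader
may be any almost periodic signal, and the network may be infinite if an
amplitude bound is known. We also treat digraphs, where $C$ depends on how
far a link can reach back toward the leader, and lattices with arbitrarily
weak random fading. For a known number of sinusoids and vanishing
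disturbances, consensus and frequency estimation follow.
\end{abstract}

\begin{IEEEkeywords}
Leader-following consensus, uncertain leader, distributed observer, random
networks, scalability, frequency estimation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ollowing} a leader by local interaction is a basic task in
cooperative control \cite{jlm}. When the model of the leader is known, it can
be accomplished with a linear distributed observer \cite{suhuang}. When the
leader generates sinusoids of unknown frequencies, the followers have to
learn the model while they track the signal.

Several distributed adaptive observers do this. Those of \cite{wanghuang} and
\cite{wzc} exchange state estimates over fixed undirected and directed
graphs, respectively. The design of \cite{lwh} handles jointly connected
switching networks. It first estimates the leader from its output and then
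distributes the state of that estimator. Wang and Meng \cite{wangmeng},
building on \cite{marino}, use much less information. Their followers
transmit a scalar output estimate, use only the sum of the relative
estimates, and do not know which neighbor is the leader. They solve the
simultaneous leader-following consensus and parameter estimation (SLFCAPE)
problem on a fixed finite undirected graph. Their gain is of order
$\lambda_1^{-2}$, where $\lambda_1$ is the smallest eigenvalue of the
grounded Laplacian. For a single plant, regulation with an unknown number of
frequencies under stochastic noise is treated in \cite{liweiss}.

If only one of $N$ followers hears the leader, then $\lambda_1=O(1/N)$. It is
therefore natural to ask whether an indistinguishable leader can guide a
large network at all. For linear protocols, noise amplification is known to
depend on the global structure of the graph \cite{bamieh,fitch}. In the voter
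model, one stubborn agent converts an infinite lattice only in dimensions one
and two \cite{mobilia}. Rules based on minima behave according to graph
distance instead \cite{zhangli}, but they read each neighbor separately and
compute a static quantity. Random link failures are usually studied as an
impairment that averaging must survive \cite{fagnani,touri}.

The purpose of this note is to answer the question for the information
structure of \cite{wangmeng}, with arbitrary nonlinear observers allowed.
With constant weights, the loss of accuracy in a large network cannot be
avoided by any observer that is exact without disturbances. With random
weights it can be. The accuracy of our observer is governed by a favorable
pattern of weights that occurs with positive probability, and not by the
average pattern. The followers never need to know when that pattern occurs.

The contributions are as follows. First, under independent link failures of
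any probability in $(0,1)$, the asymptotic error is at most a constant times
the disturbance level times the distance to the leader. On undirected
networks the constant depends only on a lower bound for the normalized
weights. We know of no earlier size-independent bound for an uncertain leader
under this information structure. Second, we prove that this order is optimal
among exact observers, and that the same observer attains the exact optimum
on finite networks with constant weights. The two cases differ by a factor of
order $N$ on undirected graphs with one informed follower, and exponentially
on some digraphs. Third, the observer accepts every almost periodic leader
and any prescribed processing delay that is a whole number of the slots in
which the links change. It needs neither the number of frequencies nor a
bound on them, and it needs an amplitude bound only on infinite networks.
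Last, when the number of frequencies is known, it solves the SLFCAPE problem
on these random networks, including $\Z^3$ with arbitrarily weak fading. The
price is a memory that grows like $\sqrt t$ and a nonconvex computation at
each step.

Section~\ref{s:prob} states the problem, and Section~\ref{s:design} gives the
design. Section~\ref{s:anal} contains the theorems and their proofs.
Section~\ref{s:ex} works out three examples, and Section~\ref{s:con} closes
the note.

\section{Problem Formulation}\label{s:prob}

\subsection{Multi-agent Network}\label{s:net}

Node $0$ is the leader, and the followers form a finite or countable set.
Follower $i$ has a finite set $\cN_i$ of in-neighbors and is reachable from
the leader. Let $D_i$ be the length of a shortest directed path from $0$ to
$i$. Follower $i$ transmits an estimate $\hat y_i$ of the leader's signal
$y_0$ and measures only
\begin{equation}\label{e:z}
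z_i(t)=\sum_{j\in\cN_i}a_{ij}(t)\big(\hat y_j(t)-\hat y_i(t)\big)+d_i(t),
\end{equation}
where $\hat y_0=y_0$. The weights are measurable, unknown to the followers,
and normalized so that $a_{ij}(t)\ge0$ and $\sum_ja_{ij}(t)\le1$. The
disturbances $d_i$ are measurable and locally bounded. They have \emph{level}
$\delta\ge0$ if $\limsup_{t\to\infty}|d_i(t)|\le\delta$ for every $i$. They
may depend on the entire realization of the weights.

Fix $h>0$ and call $[nh,(n+1)h)$ \emph{slot} $n$. In the \emph{link failure
model}, $a_{ij}(t)=a_{ij}\xi_{ij}(n)$ in slot $n$, where
\[
a_{ij}\ge\underline a>0,\qquad \sum_{j\in\cN_i}a_{ij}\le1 .
\]
Here $\xi_{ij}(n)$ equals $0$ with probability $p_f\in(0,1)$ and $1$
otherwise. For each fixed $i$, these variables are independent over $j$ and
$n$. The two directions of a link may fail together.

The graph has \emph{setback} at most $\kappa\ge1$ if $D_j\le D_i+\kappa$
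whenever $j\in\cN_i$. One may take $\kappa=1$ if the follower graph is
undirected, and $\kappa=\max_iD_i$ for any finite digraph.

The analysis uses only the following condition. We verify it for the link
failure model in Corollary~\ref{c:fail}.

\begin{assu}\label{a:drift}
There are deterministic numbers $T_i\ge0$ with $T_0=0$, and constants
$\gamma\ge1$ and $p>0$, such that for every follower $i$:
\begin{enumerate}
\item[(i)] $\sum_ja_{ij}(t)|T_j-T_i|\le\gamma$ for all $t$.
\item[(ii)] Call a slot \emph{favorable} for $i$ if
\begin{equation}\label{e:fav}
\sum_ja_{ij}(t)(T_j-T_i)\le-1
\end{equation}
throughout that slot. Conditionally on which earlier slots were favorable for
$i$, each slot is favorable for $i$ with probability at least $p$.
\end{enumerate}
\end{assu}

\begin{rem}
Inequality \eqref{e:fav} is Foster's drift condition \cite{foster}. It is
required only occasionally, and the mean drift may point away from the
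leader. Thus $T_i$ bounds the hitting time of a walk that may choose among
the weight patterns, as in the biased walks of \cite{azar}.
\end{rem}

\subsection{Leader Dynamics}

The signal $y_0$ is \emph{almost periodic}, that is, a uniform limit of
finite sums of sinusoids. We assume $|y_0(t)|\le B$ for a known
$B\in(0,\infty]$. The value $B=\infty$, which means that no bound is known,
is allowed only when the network is finite.

For parameter estimation and control we specialize to the leader of
\cite{wangmeng},
\begin{equation}\label{e:leader}
y_0(t)=\sum_{k=1}^l\varphi_k\sin(\omega_kt+\psi_k),
\end{equation}
where $l$ is known, while $\varphi_k>0$, $\psi_k$ and
$0<\omega_1<\dots<\omega_l$ are unknown.

\subsection{Follower Dynamics}

As in \cite{wangmeng}, each follower is a chain of integrators that measures
its own state $x_i=\mathrm{col}(x_{i,1},\dots,x_{i,r})$:
\begin{equation}\label{e:follower}
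\dot x_{i,\nu}=x_{i,\nu+1}\ \ (\nu<r),\quad \dot x_{i,r}=u_i,\quad
y_i=x_{i,1}.
\end{equation}

\subsection{Objective}

A \emph{distributed observer} is any family of causal maps
$z_i\mapsto\hat y_i$ between measurable locally bounded signals. Write
\[
\tilde y_i=\hat y_i-y_0,\qquad e_i=\limsup_{t\to\infty}|\tilde y_i(t)| .
\]

\begin{prob}[Robust SLFCAPE Problem]\label{p:main}
Without using $\delta$, design a distributed observer, frequency estimates
$\hat\omega_{i,k}$ and controls $u_i$ with the following properties.
\begin{enumerate}
\item[(a)] For disturbances of any level $\delta$, $e_i\le G_i\delta$ with a
finite gain $G_i$ that is independent of the leader.
\item[(b)] For the leader \eqref{e:leader} and $\delta=0$, each $x_i$ is
bounded, $y_i-y_0\to0$, and $\hat\omega_{i,k}\to\omega_k$ for all $k$.
\end{enumerate}
\end{prob}

Our main concern is how small $G_i$ can be in a large network.

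\section{Distributed Adaptive Control Design}\label{s:design}

\subsection{Centralized Adaptive Predictor}

We begin with two predictions of a single signal $w$. Let $\cS_0=\{0\}$. For
$m\ge1$, let $\cS_m$ consist of the functions
\[
f(t)=\sum_{k=1}^m c_k\sin(\zeta_kt+\beta_k),\qquad \sum_{k=1}^m|c_k|\le m,
\]
with arbitrary real frequencies and phases. These sets are nested, and their
union is uniformly dense in the almost periodic signals. Define the penalties
\[
\varepsilon_0(Q)=0,\qquad \varepsilon_m(Q)=16\pi m\,Q^{-1/(4m)} .
\]
For $t$ in slot $n\ge1$, put $Q=Q_n=\lceil\sqrt n\,\rceil$ and
\begin{subequations}\label{e:env}
\begin{align}
U(t)&=\inf_{m,f}\Big[f(t)+\max_{q}(w-f)(t-qh)+\varepsilon_m(Q)\Big],\\
L(t)&=\sup_{m,f}\Big[f(t)+\min_{q}(w-f)(t-qh)-\varepsilon_m(Q)\Big],
\end{align}
\end{subequations}
where $m\ge0$, $f\in\cS_m$ and $q\in\{1,\dots,Q\}$. We call the times $t-qh$
the \emph{sample times} of $t$.

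\begin{rem}
Formulas \eqref{e:env} are penalized versions of McShane's Lipschitz
extension \cite{mcshane}, which is also used in set membership identification
\cite{milanese}. Lemma~\ref{l:env} shows that they are finite. Since $\cS_m$
is shift invariant, $U$ and $L$ are functions of the $Q$ samples alone, and
they are $1$-Lipschitz in the maximum norm.
\end{rem}

\subsection{Distributed Adaptive Observer}

Follower $i$ forms $w_i=\hat y_i+z_i$. By \eqref{e:z},
\begin{equation}\label{e:w}
w_i-y_0=\Big(1-\sum_ja_{ij}(t)\Big)\tilde y_i
+\sum_ja_{ij}(t)\tilde y_j+d_i .
\end{equation}
Let $U_i$ and $L_i$ be the predictions \eqref{e:env} of $w_i$. With the
thresholds $b_k=(2\gamma)^k$, $k\in\Z$, the observer is
\begin{subequations}\label{e:obs}
\begin{align}
\Psi_i(t)&=\inf_{k\ \mathrm{even}}
\max\big\{L_i(t)+b_k,\ U_i(t)-b_{k+1}\big\},\label{e:psi}\\
\hat y_i(t)&=\mathrm{sat}_B\,\Psi_i(t),\qquad t\ge h,
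\end{align}
\end{subequations}
where $\mathrm{sat}_B$ is the projection onto $[-B,B]$. In slot $0$,
$\hat y_i$ is any bounded measurable function with values in $[-B,B]$.

Only data that are at least $h$ old are used. Hence the closed loop has a
unique solution, obtained slot by slot, even on an infinite network. In the
link failure and fading models, $h$ may be replaced by any integer multiple,
since this changes only $p$ in Assumption~\ref{a:drift}.

\begin{rem}
When the weights vary, disagreement among the neighbors opens a gap between
$L_i$ and $U_i$. The follower does not know on which side the leader lies,
nor how much of the gap is due to the disturbance. Rule \eqref{e:psi}
therefore favors the two sides alternately over geometric scales, as in the
linear search problem \cite{beck}.
\end{rem}

\subsection{Distributed Observer Based Controller}

At $t_n=nh$, $n\ge1$, follower $i$ chooses a minimizer $f_{i,n}$ of
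$\int_0^{t_n}(f-\hat y_i)^2dt$ among the functions
\begin{equation}\label{e:fit}
f(t)=\sum_{k=1}^l2\,\mathrm{Re}\big(\hat c_ke^{\jj\hat\omega_kt}\big)
\end{equation}
with $0\le\hat\omega_1\le\dots\le\hat\omega_l\le n$ and
$|\hat c_k|\le2\sup_{[0,t_n]}|\hat y_i|$. The parameter set is compact, so a
minimizer exists. Its frequencies are the estimates $\hat\omega_{i,k}$ in
slot $n$. Put $f_{i,0}=0$.

Let $\sum_{\nu=1}^{r+1}\alpha_\nu\lambda^{\nu-1}$ be a Hurwitz polynomial
with $\alpha_{r+1}=1$. In slot $n$ we use the certainty equivalence law of
\cite{wangmeng}, driven by the fit:
\begin{equation}\label{e:ctrl}
u_i=\sum_{\nu=1}^{r+1}\alpha_\nu f_{i,n}^{(\nu-1)}(t)
-\sum_{\nu=1}^r\alpha_\nu x_{i,\nu}.
\end{equation}

\section{Solvability Analysis}\label{s:anal}

\subsection{Prediction Error Analysis}

We first show that the favorable slots supply an approximate period for every
finite set of frequencies at once.

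\begin{defi}
Let $R_m=\lfloor Q^{1/(4m)}\rfloor$. A set $S\subseteq\{1,\dots,Q\}$ is
\emph{returning} if, for every $m\ge1$ and $\vartheta\in\R^{2m}$, there is
$q\in S$ such that each coordinate of $q\vartheta$ is within $2/R_m$ of an
integer.
\end{defi}

Let $S_{i,n}$ be the set of $q\in\{1,\dots,Q_n\}$ for which slot $n-q$ is
favorable for $i$.

\begin{lem}\label{l:ret}
The set $\{1,\dots,Q\}$ is returning. Under Assumption~\ref{a:drift}, with
$Q=Q_n$,
\begin{equation}\label{e:bad}
\PP(S_{i,n}\text{ is not returning})\le
2Q^{\log_2Q}e^{-p\lfloor\sqrt Q\rfloor}.
\end{equation}
Consequently, with probability one, for each $i$ the set $S_{i,n}$ is
returning for all large $n$.
\end{lem}

\begin{proof}
We use Dirichlet's pigeonhole argument. Divide $[0,1)^{2m}$ into
$R_m^{2m}\le\sqrt Q$ equal cubes. Some cube contains $q\vartheta$ modulo $1$
for at least $\lfloor\sqrt Q\rfloor+1$ of the indices $q=0,\dots,Q$.
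Subtracting the smallest such index from the others gives a set
$I(\vartheta)\subseteq\{1,\dots,Q\}$ with at least $\lfloor\sqrt Q\rfloor$
elements. For $q\in I(\vartheta)$, each coordinate of $q\vartheta$ is within
$1/R_m$ of an integer. This proves the first claim.

If $R_m=1$, the condition for $m$ says only that $S$ is nonempty. Otherwise
$m\le\frac14\log_2Q$. Rounding $\vartheta$ to the grid $Q^{-2}\Z^{2m}$
changes each coordinate of $q\vartheta$ by at most $1/Q\le1/R_m$. Thus $S$ is
returning if it meets $\{1,\dots,Q\}$ and meets $I(\vartheta)$ for all grid
points modulo $1$ with $1\le m\le\frac14\log_2Q$. The number of these
deterministic sets is at most
\[
\sum_{0\le m\le\frac14\log_2Q}Q^{4m}\le2Q^{\log_2Q}.
\]
By successive conditioning, $S_{i,n}$ misses any one of them with probability
at most $(1-p)^{\lfloor\sqrt Q\rfloor}$. This gives \eqref{e:bad}. The bound
is summable in $n$, and there are countably many followers, so the
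Borel--Cantelli lemma gives the last claim.
\end{proof}

\begin{lem}\label{l:env}
Let $S$ be returning, let $g\in\cS_m$, and write $E_q=(w-g)(t-qh)$ and
$\varepsilon_m=\varepsilon_m(Q)$. Then $L(t)\le U(t)$ and
\begin{subequations}\label{e:envb}
\begin{align}
\min_{q\in S}E_q-\varepsilon_m&\le U(t)-g(t)\le\max_{q\le Q}E_q+\varepsilon_m,
\label{e:Ub}\\
\min_{q\le Q}E_q-\varepsilon_m&\le L(t)-g(t)\le\max_{q\in S}E_q+\varepsilon_m .
\label{e:Lb}
\end{align}
\end{subequations}
\end{lem}

\begin{proof}
The upper bound in \eqref{e:Ub} follows by taking $f=g$ in \eqref{e:env}. For
the lower bound, let $f\in\cS_{m'}$ and $\mu=\max\{m,m'\}$. We claim that
some $q\in S$ satisfies
\begin{equation}\label{e:ap}
|(f-g)(t)-(f-g)(t-qh)|\le\varepsilon_\mu\le\varepsilon_m+\varepsilon_{m'}.
\end{equation}
This is clear if $\mu=0$. Otherwise $f-g$ is a sum of $2\mu$ sinusoids with
frequencies $\zeta_k$ and total amplitude at most $2\mu$. Apply the returning
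property to $\vartheta_k=\zeta_kh/(2\pi)$. Modulo $2\pi$, each phase changes
by at most $4\pi/R_\mu\le8\pi Q^{-1/(4\mu)}$, which gives \eqref{e:ap}. For
this $q$,
\[
f(t)+(w-f)(t-qh)+\varepsilon_{m'}\ge g(t)+E_q-\varepsilon_m .
\]
Taking the infimum over $m'$ and $f$ proves \eqref{e:Ub}. Replacing $w$ and
$g$ by their negatives proves \eqref{e:Lb}. Finally, take $S=\{1,\dots,Q\}$
in the lower bound of \eqref{e:Ub}. The supremum over $m$ and $g$ gives
$L(t)\le U(t)$.
\end{proof}

The predictor does not know $S$. Even so, the upper bound on $L$ and the
lower bound on $U$ involve only the samples in $S$.

\subsection{Output Estimation Error Analysis}

Rule \eqref{e:psi} has the properties
\begin{subequations}\label{e:sel}
\begin{align}
&L_i\le\Psi_i\le U_i,\label{e:sel0}\\
&\Psi_i\le\max\{L_i+b_k,\ U_i-b_{k+1}\}\quad(k\text{ even}),\label{e:sel1}\\
&\Psi_i\ge\min\{U_i-b_k,\ L_i+b_{k+1}\}\quad(k\text{ odd}).\label{e:sel2}
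\end{align}
\end{subequations}
Indeed, every term of the infimum exceeds $L_i$, and the terms tend to $U_i$
as $k\to-\infty$. This gives \eqref{e:sel0}, and \eqref{e:sel1} holds by
definition. For \eqref{e:sel2}, let $k$ be odd and $k'$ even. If $k'>k$, then
$L_i+b_{k'}\ge L_i+b_{k+1}$. If $k'<k$, then $U_i-b_{k'+1}\ge U_i-b_k$.

For $t$ in slot $n\ge1$, call the pair $(i,t)$ \emph{$\sigma$-regular} if
$S_{i,n}$ is returning and, for some $m$ and $g\in\cS_m$,
\[
\max_{1\le q\le Q_n}|d_i(t-qh)|+2\sup|y_0-g|+\varepsilon_m(Q_n)\le\sigma .
\]
The next lemma lowers a barrier of the form $A+sT_i$. The method is a form of
comparison with cones, familiar from the infinity Laplacian \cite{pssw}.

\begin{lem}\label{l:step}
Let Assumption~\ref{a:drift} hold and let $(i,t)$ be $\sigma$-regular. Let
$A\ge0$, $\eta>0$, $\Delta=\sigma+\eta$ and $\varsigma\in\{1,-1\}$. Suppose
that $k$ is even if $\varsigma=1$ and odd if $\varsigma=-1$, and that
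\begin{equation}\label{e:scale}
b_{k+1}\ge\gamma b_k+(\gamma+1)\Delta .
\end{equation}
Put $s=b_k+\Delta$. If $\varsigma\tilde y_j\le A+sT_j$ at the sample times of
$t$ for all $j\in\cN_i\cup\{i\}$, then
\[
\varsigma\tilde y_i(t)\le\max\{A-\eta,0\}+sT_i .
\]
\end{lem}

\begin{proof}
Let $\varsigma=1$ and write $C_i=A+sT_i$. The coefficients of the errors in
\eqref{e:w} are nonnegative and sum to one. Hence, at each sample time $t'$,
\[
(w_i-y_0)(t')\le C_i+s\sum_ja_{ij}(t')(T_j-T_i)+|d_i(t')| .
\]
The sum is at most $\gamma$ at every sample time, and at most $-1$ at those
indexed by $S_{i,n}$. Lemma~\ref{l:env} with $S=S_{i,n}$ gives
\begin{align*}
L_i(t)-y_0(t)&\le C_i-s+\sigma,\\
U_i(t)-y_0(t)&\le C_i+\gamma s+\sigma .
\end{align*}
We have $b_k-s=-\Delta$, and $\gamma s-b_{k+1}\le-\Delta$ by \eqref{e:scale}.
Therefore \eqref{e:sel1} yields $\Psi_i(t)-y_0(t)\le C_i-\eta$. Since
$|y_0|\le B$, saturation gives $\tilde y_i(t)\le\max\{C_i-\eta,0\}$, which
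implies the claim.

For $\varsigma=-1$, the same argument gives
$U_i-y_0\ge-C_i+s-\sigma$ and $L_i-y_0\ge-C_i-\gamma s-\sigma$. Then
\eqref{e:sel2} yields $\Psi_i-y_0\ge-C_i+\eta$, and the claim follows as
before.
\end{proof}

We can now prove the main result.

\begin{thm}\label{t:main}
Consider the observer \eqref{e:obs} under Assumption~\ref{a:drift}, with
$B<\infty$ if the network is infinite. Let $K=(2\gamma+1)^2$.
\begin{enumerate}
\item[(i)] With probability one, for every almost periodic leader with
$|y_0|\le B$, all initial data, and all disturbances of any level
$\delta\ge0$,
\begin{equation}\label{e:main}
e_i\le K\,T_i\,\delta\qquad\text{for every follower }i.
\end{equation}
\item[(ii)] Suppose in addition that $B<\infty$, that $y_0\in\cS_m$ with
$m\ge1$, and that $|d_j(t)|\le\delta$ and $|\cN_j|\le\bar d$ for all $j$ and
$t$. There is $n_0$, depending only on $p$ and $\bar d$, such that for each
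$i$ and $n\ge n_0$,
\[
|\tilde y_i(t)|\le KT_i\big(\delta+(2B+55m)\,n^{-1/(8m)}\big)
\]
throughout slot $n$, with probability at least $1-\exp(-pn^{1/4}/2)$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Choice of scale.} Consecutive thresholds of the same parity have ratio
$4\gamma^2$. For every $\Delta>0$ there is thus a $k$ of either prescribed
parity with
\[
(1+1/\gamma)\Delta\le b_k<4\gamma(\gamma+1)\Delta .
\]
Then $b_{k+1}=2\gamma b_k$ satisfies \eqref{e:scale}, and
$s=b_k+\Delta\le K\Delta$.

\emph{A local estimate.} Suppose that $|\tilde y_j|\le A$ at all nodes and
times, where $A>0$. Let $M\ge1$ be an integer and let $t$ lie in slot
$n>MQ_n$. Let $W_\nu$ be the finite set of followers with a directed path of
length at most $\nu$ to $i$, including $i$ itself. Suppose that $(j,t')$ is
$\sigma$-regular for all $j\in W_M$ and $t'\in[t-MQ_nh,t]$. We claim that
\begin{equation}\label{e:local}
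|\tilde y_i(t)|\le KT_i(\sigma+A/M).
\end{equation}
Fix $\varsigma$, put $\eta=A/M$, and choose $k$ and $s$ as above for
$\Delta=\sigma+\eta$. We show for $\nu=0,\dots,M$ that
\[
\varsigma\tilde y_j(t')\le A-\nu\eta+sT_j
\]
whenever $j\in W_{M-\nu}$ and $t-(M-\nu)Q_nh\le t'\le t$. The case $\nu=0$ is
immediate. The inequality also always holds at the leader, where
$\tilde y_0=0$. If $(j,t')$ belongs to the range for $\nu+1$, then $j$, its
follower neighbors and the sample times of $t'$ belong to the range for
$\nu$. Lemma~\ref{l:step} completes the induction. Taking $\nu=M$ and both
signs gives \eqref{e:local}.

\emph{Proof of (i).} Work on the event of probability one in
Lemma~\ref{l:ret}, which depends only on the weights. Fix $\sigma>\delta$,
and choose $m$ and $g\in\cS_m$ with $2\sup|y_0-g|<\sigma-\delta$. Since
$\varepsilon_m(Q_n)\to0$ and $n-Q_n\to\infty$, for each $j$ the pair $(j,t)$
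is $\sigma$-regular for all large $t$.

If $B<\infty$, the errors are bounded by $A=2B$. If $B=\infty$, the network
is finite, so all pairs are $\sigma$-regular from some slot on. Before that
slot the errors are bounded by some $A_0$, by \eqref{e:w}, \eqref{e:sel0} and
Lemma~\ref{l:env} with $g=0$. Applying Lemma~\ref{l:step} slot by slot with
$\eta=1$ gives $|\tilde y_j|\le A_0+K(\sigma+1)T_j$ at all times. A uniform
bound $A$ therefore exists in this case too.

For fixed $M$, the set $W_M$ is finite and $n-MQ_n\to\infty$. Hence
\eqref{e:local} holds for all large $t$, and $e_i\le KT_i(\sigma+A/M)$. Let
$M\to\infty$ and then $\sigma\downarrow\delta$.

\emph{Proof of (ii).} Take $A=2B$, $g=y_0$ and $M=\lceil n^{1/8}\rceil$. For
large $n$ we have $MQ_n\le n/2$. Every slot $n'$ involved in \eqref{e:local}
then lies in $[n/2,n]$, and
\[
\varepsilon_m(Q_{n'})\le16\pi m(n/2)^{-1/(8m)}\le55m\,n^{-1/(8m)} .
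\]
Also $A/M\le2Bn^{-1/(8m)}$. The asserted bound thus follows from
\eqref{e:local} unless one of the sets $S_{j,n'}$ with $j\in W_M$ is not
returning. By \eqref{e:bad}, this has probability at most
\[
2n(\bar d+1)^MQ_n^{\log_2Q_n}\exp\big(-p\lfloor(n/2)^{1/4}\rfloor\big),
\]
which is at most $\exp(-pn^{1/4}/2)$ for $n\ge n_0(p,\bar d)$.
\end{proof}

\begin{cor}\label{c:fail}
In the link failure model with setback at most $\kappa$,
Assumption~\ref{a:drift} holds with $T_i=D_i/\underline a$ and
$\gamma=\kappa/\underline a$. Hence, for every $p_f\in(0,1)$, and with
$B<\infty$ if the network is infinite, the observer \eqref{e:obs} almost
surely satisfies
\[
e_i\le\frac1{\underline a}\Big(\frac{2\kappa}{\underline a}+1\Big)^2
D_i\,\delta .
\]
For undirected follower graphs this holds with $\kappa=1$.
\end{cor}

\begin{proof}
For $j\in\cN_i$ we have $-1\le D_j-D_i\le\kappa$, which gives part (i) of the
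assumption. Choose $j\in\cN_i$ with $D_j=D_i-1$. A slot is favorable for $i$
if this link works and all other links into $i$ fail. Since
$|\cN_i|\le1/\underline a$, part (ii) holds with
$p=(1-p_f)p_f^{1/\underline a}$.
\end{proof}

\begin{rem}
On undirected networks, neither part of Theorem~\ref{t:main} then involves $N$
or $\lambda_1$. The failure probability affects the length of the transient,
but not the asymptotic bound.
\end{rem}

\begin{rem}
If $B<\infty$, knowledge of $\gamma$ can be dropped at a logarithmic cost.
Properties \eqref{e:sel} and Lemma~\ref{l:step} hold for any positive
increasing thresholds that tend to zero as $k\to-\infty$. Take $b_{-k}=1/k!$
for $k\ge1$ and $b_k=k+2$ for $k\ge0$. For small $\Delta$, let $b_{-k}$ be
the smallest threshold of the required parity with $b_{-k}\ge\Delta$. Then
$b_{-k}\le(k+2)^2\Delta$ and $k=O(\log(1/\Delta))$. Condition \eqref{e:scale}
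holds once $\Delta$ is so small that $k\ge2\gamma+1$. The proof above gives
$e_i\le CT_i\delta\log^2(1/\delta)$ for $0<\delta<\delta_0(\gamma)$, with an
absolute constant $C$, and $e_i=0$ for $\delta=0$.
\end{rem}

\subsection{Optimality Analysis}

In this subsection $B<\infty$. Fix a signal $f$ of the form \eqref{e:leader}
with $\sup|f|=1$. By almost periodicity, $\limsup_{t\to\infty}|f(t)|=1$.

\begin{defi}
A distributed observer is \emph{exact} for a given realization of the weights
if, for $d\equiv0$ and each leader $cf$ with $|c|\le B$, the closed loop has
a solution with $\tilde y_i\to0$ for all $i$.
\end{defi}

Such an observer may be nonlinear, may differ between followers, and may be
designed with knowledge of $f$ and of all the weights. The next lemma adapts
the argument by which exactness limits the accuracy of differentiators
\cite{levant}.

\begin{lem}\label{l:splice}
Consider an exact observer. Suppose that $v_0=0$, $0\le v_i\le2B$, and
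$|\sum_ja_{ij}(t)(v_j-v_i)|\le\delta$ for all $i$ and $t$. Then, for the
leader $-Bf$, there are disturbances of level $\delta$ and a closed-loop
solution with $e_i=v_i$ for all $i$.
\end{lem}

\begin{proof}
For each follower $i$, take a convergent undisturbed solution for the leader
$(v_i-B)f$. Keep from it only the pair $(z_i,\hat y_i)$. This pair is
consistent with the map of follower $i$. Moreover $z_i\to0$ and
$\hat y_i-(v_i-B)f\to0$.

Combine these pairs, set $\hat y_0=-Bf$, and define $d_i$ by \eqref{e:z}. The
result is a closed-loop solution. Since $\cN_i$ is finite,
\[
d_i(t)=-f(t)\sum_ja_{ij}(t)(v_j-v_i)+o(1),
\]
so the disturbances have level $\delta$. Finally,
$\tilde y_i=v_if+o(1)$.
\end{proof}

For constant weights $a_{ij}>0$, consider the random walk that moves from $i$
to $j\in\cN_i$ with probability $a_{ij}$, otherwise stays at $i$, and stops
at $0$. Let $P$ be its transition matrix and $\tau$ its hitting time of $0$.
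Define
\[
(\mathcal Fv)_0=0,\qquad(\mathcal Fv)_i=\min\{2B,\ \delta+(Pv)_i\}.
\]
The map $\mathcal F$ is monotone. Starting from the vector that is $0$ at the
leader and $2B$ elsewhere, its iterates decrease to a fixed point $v^*$.
Every $v$ with $0\le v\le\mathcal Fv$ lies below all these iterates, so
$v\le v^*$.

\begin{thm}\label{t:opt}
Let $B<\infty$, and take the worst case over leaders with $|y_0|\le B$ and
disturbances of level $\delta$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:drift}, every observer that is exact for
the realized weights has worst-case error at least
$\min\{2B,T_i\delta/\gamma\}$ at follower $i$.
\item[(ii)] For constant weights, every exact observer has worst-case error
at least $v_i^*$, while \eqref{e:obs} always satisfies $e_i\le v_i^*$.
\item[(iii)] If $\delta=0$, then $v_i^*=2B\,\PP_i(\tau=\infty)$. If the
network is finite and $\delta\max_j\E_j\tau\le2B$, then
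$v_i^*=\delta\,\E_i\tau$.
\end{enumerate}
\end{thm}

\begin{proof}
(i): The vector $v_i=\min\{2B,T_i\delta/\gamma\}$ satisfies
$|v_j-v_i|\le|T_j-T_i|\delta/\gamma$. Lemma~\ref{l:splice} applies by
Assumption~\ref{a:drift}(i).

(ii): From $v^*=\mathcal Fv^*$ and $Pv^*\le2B$ we obtain
\[
0\le v_i^*-(Pv^*)_i=\sum_ja_{ij}(v_i^*-v_j^*)\le\delta .
\]
Lemma~\ref{l:splice} gives the lower bound. For the observer \eqref{e:obs},
Lemma~\ref{l:env} and \eqref{e:sel0} show, for every $g\in\cS_m$, that
\[
|\tilde y_i(t)|\le\max_{q\le Q_n}|(w_i-y_0)(t-qh)|+2\sup|y_0-g|
+\varepsilon_m(Q_n).
\]
Let $t\to\infty$, use \eqref{e:w}, and then let $g$ approach $y_0$. This gives
$e_i\le\delta+(Pe)_i$. Since also $e_i\le2B$ and $e_0=0$, we have
$e\le\mathcal Fe$, and hence $e\le v^*$.

(iii): For $\delta=0$, the $n$th iterate is $2B\,\PP_i(\tau>n)$. In the finite
case, $v_i=\delta\E_i\tau$ solves $v_i=\delta+(Pv)_i$ and is at most $2B$. It
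is therefore a fixed point, and $v\le v^*$. Conversely, iterating
$v_i^*\le\delta+(Pv^*)_i$ gives
$v_i^*\le\delta\E_i\min\{\tau,n\}+2B\,\PP_i(\tau>n)$. Let $n\to\infty$.
\end{proof}

Thus, below saturation, \eqref{e:main} is optimal among exact observers up to
a factor that depends only on $\gamma$. For constant weights, the observer
\eqref{e:obs} is exact and attains the optimum at every follower, provided
that the walk hits the leader almost surely. This includes all finite
networks.

\subsection{Parameter Estimation Error Analysis}

The frequencies are recovered exactly even under a small persistent
disturbance.

\begin{thm}\label{t:par}
Consider the leader \eqref{e:leader} and the estimator \eqref{e:fit}.
\begin{enumerate}
\item[(i)] If $e_i<\frac14\min_k\varphi_k$, then
$\hat\omega_{i,k}(t)-\omega_k=O(1/t)$ for all $k$.
\item[(ii)] If $e_i=0$, then for each $\nu\ge0$ the supremum of
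$|f_{i,n}^{(\nu)}-y_0^{(\nu)}|$ over slot $n$ tends to zero.
\end{enumerate}
\end{thm}

\begin{proof}
Write $y_0=\sum_k2\,\mathrm{Re}(c_ke^{\jj\omega_kt})$, where
$|c_k|=\varphi_k/2$. Let $\|\cdot\|_n$ denote the root mean square on
$[0,t_n]$, and put
\[
J_n(g,\omega)=\frac1{t_n}\int_0^{t_n}g(t)e^{-\jj\omega t}dt .
\]
Then $|J_n(g,\omega)|\le\|g\|_n$ and $J_n(y_0,\omega_k)\to c_k$.

(i): The number $Y=\sup_{t\ge0}|\hat y_i(t)|$ is finite, and
$|c_k|\le Y+e_i$. Since $e_i<|c_k|/2$, we get $|c_k|<2Y$. Thus $y_0$ is
admissible in \eqref{e:fit} for large $n$, and
\[
\|f_{i,n}-y_0\|_n\le2\|\tilde y_i\|_n\le2e_i+o(1).
\]
It follows that
$\liminf_n|J_n(f_{i,n},\omega_k)|\ge|c_k|-2e_i>0$. On the other hand,
integrating the $2l$ exponentials in $f_{i,n}$ gives
\[
|J_n(f_{i,n},\omega_k)|\,\min_{k'}|\hat\omega_{i,k'}-\omega_k|
\le\frac{8lY}{t_n}.
\]
So each $\omega_k$ is within $O(1/t_n)$ of a fitted frequency. There are $l$
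distinct true frequencies and $l$ fitted ones, and both lists are sorted.
This proves (i).

(ii): Fix $k$. By (i), the pairs
$(\hat c_k,\ t_n(\hat\omega_{i,k}-\omega_k))$ are bounded. Let
$(c^*,\vartheta^*)$ be a limit point. For every real $\vartheta$ we have
$J_n(f_{i,n}-y_0,\omega_k+\vartheta/t_n)\to0$. The exponentials whose
frequencies do not tend to $\omega_k$ contribute $O(1/t_n)$. Passing to the
limit along a subsequence gives
\[
\int_0^1\big(c^*e^{\jj\vartheta^*x}-c_k\big)e^{-\jj\vartheta x}dx=0
\qquad\text{for all }\vartheta .
\]
Hence $c^*e^{\jj\vartheta^*x}=c_k\ne0$ on $[0,1]$, so $c^*=c_k$ and
$\vartheta^*=0$. Therefore $\hat c_k\to c_k$ and
$t_n(\hat\omega_{i,k}-\omega_k)\to0$. Differentiating \eqref{e:fit} term by
term proves (ii).
\end{proof}

\subsection{Output Consensus Analysis}

\begin{thm}
Let Assumption~\ref{a:drift} hold, with $B<\infty$ if the network is
infinite. With probability one, the observer \eqref{e:obs}, the estimator
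\eqref{e:fit} and the controller \eqref{e:ctrl} solve Problem~\ref{p:main}
for all initial states $x_i(0)$, with $G_i=(2\gamma+1)^2T_i$.
\end{thm}

\begin{proof}
Part (a) is Theorem~\ref{t:main}(i). If $\delta=0$, then $e_i=0$, and the
frequency estimates converge by Theorem~\ref{t:par}(i). By
\eqref{e:follower} and \eqref{e:ctrl}, in slot $n$,
\[
\sum_{\nu=1}^{r+1}\alpha_\nu(y_i-y_0)^{(\nu-1)}
=\sum_{\nu=1}^{r+1}\alpha_\nu(f_{i,n}-y_0)^{(\nu-1)} .
\]
This is an exponentially stable linear system. Its input is bounded and tends
to zero by Theorem~\ref{t:par}(ii). Hence $x_{i,\nu}-y_0^{(\nu-1)}\to0$ for
$\nu=1,\dots,r$, which proves (b).
\end{proof}

\section{Examples}\label{s:ex}

We compare constant and random weights analytically on three families of
networks, with $B<\infty$. Lower bounds refer to the worst-case error of
exact observers. On finite networks, $\delta$ is taken small enough for
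Theorem~\ref{t:opt}(iii).

\emph{Undirected networks.} Let $N$ followers have symmetric weights
$a_{ij}\ge\underline a$, and let only follower $1$ hear the leader. Summing
the equations $\sum_ja_{ij}(\E_i\tau-\E_j\tau)=1$ over all followers gives
$a_{10}\E_1\tau=N$. With reliable links, the error of the leader's own
neighbor is therefore at least $N\delta/a_{10}$, whatever the graph. With
link failures, it is at most
$\underline a^{-1}(2\underline a^{-1}+1)^2\delta$ for every $N$.

\emph{A directed network.} Let $N\ge2$. Each follower $i$ hears node $i-1$,
and each follower $i<N$ also hears follower $N$. All weights are $1/2$. From
$N-1$, the walk reaches $0$ before $N$ with probability $2^{-(N-1)}$, so
$\E_N\tau\ge2^{N-1}$. With reliable links, the error of follower $N$ is at
least $2^{N-1}\delta$. Here $D_N=N$ and $\kappa=N-1$. With link failures,
Corollary~\ref{c:fail} bounds the error by $32N^3\delta$.

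\emph{Weak fading on a lattice.} Let the nodes form $\Z^d$, or a finite cube
centered at the origin, with nearest-neighbor links and the leader at the
origin. Put $a=1/(4d)$. With constant weights $a$, the summation above and
symmetry give an error of at least $2N\delta$ at each neighbor of the leader
in the cube. On $\Z^3$, a walk started at such a neighbor reaches the origin
with probability about $0.34$ \cite{doyle}. The error then exceeds $1.3B$ for
some disturbances that tend to zero at every follower.

\begin{cor}
Let $\epsilon\in(0,1)$ and $B<\infty$. Suppose that each lattice weight is
$a(1+\epsilon)$ or $a(1-\epsilon)$ with equal probability, independently over
links and slots. Then Assumption~\ref{a:drift} holds with
$\gamma=\gamma(d,\epsilon)$, and the observer \eqref{e:obs} almost surely
satisfies
\[
e_i\le C(d,\epsilon)\,|i|\,\delta ,
\]
where $|i|$ is the Euclidean norm. The constants are the same for $\Z^d$ and
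for all the cubes.
\end{cor}

\begin{proof}
Neighboring nodes have different norms. Define $a^*_{ij}=a(1+\epsilon)$ if
$|j|<|i|$, and $a^*_{ij}=a(1-\epsilon)$ otherwise. In each slot, the links
into $i$ have these weights with probability at least $p=4^{-d}$.

For a neighbor $j=i+\mathbf e$ of $i\ne0$,
\[
\frac{i\cdot\mathbf e}{|i|}\le|j|-|i|\le
\frac{i\cdot\mathbf e}{|i|}+\frac1{2|i|}.
\]
Some $\mathbf e$ has $i\cdot\mathbf e\ge|i|/\sqrt d$. On $\Z^d$ we therefore
have
\begin{align*}
\sum_ja^*_{ij}(|j|-|i|)
&=a\sum_j(|j|-|i|)-a\epsilon\sum_j\big||j|-|i|\big|\\
&\le a\big(d/|i|-\epsilon/\sqrt d\big).
\end{align*}
In a cube only positive terms of the left side are removed, so the bound
remains valid. Thus this drift is at most $-c$, with
$c=a\epsilon/(2\sqrt d)$, outside the finite set $F$ of followers with
$|i|<2d^{3/2}/\epsilon$. On $F$ it is at most $1$.

Let $\chi_i$ be the expected number of visits to $F$ before absorption, for
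the walk with weights $a^*$ started at $i$. From any point of $F$, this walk
reaches $0$ within $\ell=\lceil2d^2/\epsilon\rceil$ steps with probability at
least $a^\ell$. Hence $0\le\chi_i\le\ell a^{-\ell}$. Also,
$\sum_ja^*_{ij}(\chi_j-\chi_i)$ equals $-1$ on $F$ and $0$ at the other
followers. It follows that
\[
T_i=|i|/c+(1+1/c)\chi_i
\]
satisfies \eqref{e:fav} for the weights $a^*$. Along a link, $T$ changes by
at most $\gamma=1/c+(1+1/c)\ell a^{-\ell}$, and $T_i\le\gamma|i|$.
Theorem~\ref{t:main} completes the proof.
\end{proof}

\section{Conclusions}\label{s:con}

For an indistinguishable uncertain leader and summed relative measurements,
the best accuracy of an exact observer on a fixed network is set by the
hitting time of a random walk. Independent link failures replace that time by
the distance to the leader, when the weights are bounded below and the
setback is bounded. Arbitrarily weak fading does the same on lattices. One
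observer attains these bounds and supports both consensus and frequency
estimation. It establishes what is achievable rather than a practical
algorithm, since its memory grows and its proved rate is slow when there are
many frequencies. We do not know whether a finite-dimensional observer can
achieve the same gains, or whether the restriction on the setback can be
removed.

\end{document}
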